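# Long-time integration of gapped spin chains at bounded energy by tree tensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger equation of a translation-invariant nearest-neighbour spin chain is studied under the assumption that the infinite chain has a unique gapped ground state. It is proved that the Hamiltonian on $d$ sites has at most $d^{C(E+1)}$ eigenvalues within distance $E$ of the lowest one. Every normalized solution in this energy window is approximated to accuracy $\varepsilon$, at all times, by tree tensor networks of rank $d^{C(E+1)}\varepsilon^{-4}$. For fixed $E$, a splitting integrator with adaptive rank truncation computes such solutions up to time $T$ at a cost polynomial in $d$, $T$ and $1/\varepsilon$. The known general bounds grow exponentially with $T$. As an application, zero-temperature spectral functions at bounded frequencies are computed by a randomized algorithm in time polynomial in the inverse resolution and the inverse accuracy. The constant $C$ depends on the interaction and is not explicit.

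## 1. Introduction

Tree tensor networks (TTNs) can be used to integrate a many-body Schrödinger equation

$$
\mathrm i\dot A(t)=HA(t),\qquad A(0)=A^0\in(\mathbb C^n)^{\otimes d}, \tag{1.1}
$$

for as long as the ranks of the solution remain moderate. The integrator of Ceruti, Lubich and Sulz [6] selects these ranks adaptively, and one of its purposes is to find out for how long a given rank suffices. In their experiments, a critical Ising chain started from a product state soon reaches the largest admitted rank.

The available a priori results have the same limitation. The bounds for ranks and cost grow exponentially with $t$, from the work of Osborne [19] to the recent results in [12, 15]. Such growth is unavoidable for general initial values [20].

The initial values in these examples have an excitation energy proportional to $d$. Many computations instead concern *bounded* excitation energy, as in scattering or zero-temperature response. If the ground state has a gap $\gamma$, one expects that an energy $E$ pays for at most $E/\gamma$ particles. There should then be only polynomially many accessible states, and no exponential growth of ranks.

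This picture has mostly served as a hypothesis. Hastings [11] and Masanes [16] derive entanglement bounds from an assumed bound on the density of states, and Garratt and Abanin [8] derive them from the specific heat. Arad, Landau, Vazirani and Vidick [2] assume polynomially many low-energy states and compute low-energy states in quasi-polynomial time. Other results concern special situations, such as isolated one-particle bands [9] or impurities in gapped noninteracting baths [24]. The gap alone does not justify the picture, because it does not limit the information that one excitation can carry; see Section 4.3.

Here we prove that the picture is correct, up to constants, for every translation-invariant nearest-neighbour chain with a *unique* gapped ground state in infinite volume. A bounded number of boundary or impurity terms is allowed. Neither weak coupling, integrability nor frustration-freeness is required. For such chains we obtain the following results.

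- At most $d^{C(E+1)}$ eigenvalues lie within distance $E$ of the lowest one (Theorem 4.3).
- Solutions in this energy window have polynomial TTN ranks, uniformly for all times (Theorem 5.2).
- For fixed $E$, they are computed up to time $T$ at a cost polynomial in $d$, $T$ and $1/\varepsilon$ (Theorem 6.1 and Section 6.3).
- Spectral functions of the infinite chain at bounded frequencies are computed in randomized polynomial time (Theorem 7.1).

We know of no earlier proof of these statements for this class of chains. The integrator that we analyze is a splitting method, not the basis-update and Galerkin method of [6]. Its error bound needs no assumption that the vector field is nearly tangent to a TTN manifold. Critical chains and chains with several ground states are not covered.

Section 2 collects the assumptions and known facts. Section 3 is preparatory: it factorizes the ground state approximately over cells and transfers the gap to finite intervals.

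Section 4 contains the main step. We construct an operator that counts excited cells and bound it by a constant multiple of the Hamiltonian. The constant does not depend on the length of the cells, which is taken proportional to $\log d$.

Section 5 derives the rank bounds, and Section 6 formulates and analyzes the integrator. Section 7 treats correlation and spectral functions.

## 2. Recap: gapped chains and tree tensor networks

### 2.1. The infinite chain

Each site of $\mathbb Z$ carries the space $\mathbb C^n$. Intervals such as $(x,y]$ are sets of integers, and a subscript $x$ on an operator denotes its translate by $x$. Let $\Phi$ be a Hermitian operator on the sites $0,1$. We set

$$
H_{x,y}=\sum_{z=x}^{y-1}\Phi_z,\qquad [H_\infty,a]=\sum_{z\in\mathbb Z}[\Phi_z,a]
$$

for local operators $a$. The Heisenberg evolution of the infinite chain is denoted by $\alpha_t$. We make two assumptions throughout.

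1. *Gap.* There are a translation-invariant state $\omega$ and $\gamma>0$ such that, for all local $a$,
$$
\omega(a^*[H_\infty,a])\ge\gamma\bigl(\omega(a^*a)-|\omega(a)|^2\bigr). \tag{2.1}
$$
2. *Uniqueness.* Every translation-invariant state $\sigma\ne\omega$ has $\sigma(\Phi)>\omega(\Phi)$.

Both hold if the infinite chain has a unique gapped ground state in the usual sense, because invariant states of minimal energy density are ground states [5, Section 6.2]. Examples are the AKLT chain [1], parent Hamiltonians of injective matrix product states after blocking [7], the Ising chain of [6] with field strength greater than $1$ [3], and all weak translation-invariant perturbations of noninteracting gapped spins [22].

We shift and scale $\Phi$ so that $\omega(\Phi)=0$ and $\|\Phi\|\le1$. The positive constants $C,c$ may change from line to line, whereas constants with a subscript are fixed. They depend only on $\Phi$ and on the number $\mu$ of Section 2.3. We write $\delta_w$ for any nonnegative quantity bounded by $Ce^{-cw}$, and we always take $w$ sufficiently large.

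We use four known consequences of Assumption 1.

**(F1) Ground state representation** [5, Section 5.3]. The GNS representation of $\omega$ on a Hilbert space $\mathcal H$, with cyclic vector $\Omega$, is irreducible. Its Hamiltonian satisfies
$$e^{\mathrm itH_\omega}a\Omega=\alpha_t(a)\Omega,\qquad H_\omega\Omega=0,\qquad H_\omega\ge\gamma(I-\Omega\Omega^*).$$

**(F2) Lieb–Robinson bound** [18]. Let $a$ act on an interval, and let $J$ be this interval enlarged by $w$ sites on each side. Let $a^J(t)$ be the evolution of $a$ under the terms $\Phi_z$ inside $J$. Suppose that $H'$ is the sum of all $\Phi_z$ meeting $J$ and a Hermitian operator acting outside $J$. Then, with a constant $v$,
$$\|e^{\mathrm itH'}ae^{-\mathrm itH'}-a^J(t)\|+\|\alpha_t(a)-a^J(t)\|\le C\|a\|e^{v|t|-w}.$$

**(F3) Exponential clustering** [18]. If the local operators $a$ and $b$ act on $(-\infty,x]$ and $(x+w,\infty)$, respectively, then
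$$|\omega(ab)-\omega(a)\omega(b)|\le\delta_w\|a\|\|b\|.$$

**(F4) Split property** [17], based on [10]. For every bond there is a factorization $\mathcal H=\mathcal H_L\otimes\mathcal H_R$ in which the two half-chains act irreducibly on their respective factors.

The constants in (F2) and (F3) do not depend on the lengths of the supports.

We also need the elementary bounds

$$
-2\le\lambda_{\min}(H_{x,y})\le0,\qquad H_{x',y'}\le H_{x,y}+4\quad(x\le x'\le y'\le y). \tag{2.2}
$$

The upper bound on $\lambda_{\min}$ follows from $\omega(H_{x,y})=0$. For the lower bound, let $u$ be a lowest unit eigenvector and $(e_j)$ an orthonormal basis on the sites $x,\dots,y$. Summing (2.1) over $a=ue_j^*$ shows that replacing the state of these sites by $u$ does not lower the energy. The two adjacent bonds contribute at most $2$. The last inequality follows by splitting $H_{x,y}$ into three parts.

### 2.2. Nuclear norms

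A vector $Z$ in a tensor product of two Hilbert spaces can be viewed as a matrix. Let $\|Z\|_*$ be the sum of its singular values. Its best rank-$r$ approximation has error at most $\|Z\|_*/\sqrt r$.

Suppose that $H=H^0+W$, where $e^{-\mathrm itH^0}$ is a tensor product of two unitaries and $W$ is a sum of $k$ two-site terms of norm at most $1$. Each term is a sum of $n^2$ tensor products of contractions. The Dyson series therefore gives

$$
\|e^{-\mathrm itH}Z\|_*\le e^{kn^2|t|}\|Z\|_*; \tag{2.3}
$$

cf. [12].

### 2.3. Finite chains and trees

Fix an integer $\mu\ge2$. In (1.1) we take $d\ge2$ and

$$
H=H_{1,d}+V, \tag{2.4}
$$

where $V$ is a sum of at most $\mu$ Hermitian terms of norm at most $1$, each acting on at most two arbitrary sites. This includes boundary fields, impurities and periodic boundary conditions. Let $E_0$ be the lowest eigenvalue of $H$, and let $P_E$ be the spectral projection for $[E_0,E_0+E]$.

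We use the tree notation of [6]. Let $\bar\tau$ be a binary tree with leaves $1,\dots,d$. For each subtree $\tau<\bar\tau$, we require that at most $\mu$ bonds of the chain join its set of leaves $L(\tau)$ to the complement. Both the balanced tree and the matrix product state tree of [6] qualify with $\mu=2$.

The matricization with row indices $L(\tau)$ is denoted by $\mathbf{Mat}_\tau$. A tensor is a TTN of rank at most $r$ if all these matricizations have rank at most $r$.

*Truncation at $\tau$* means discarding the smallest singular values of $\mathbf{Mat}_\tau(Z)$. It can be written as an orthogonal projection acting on $L(\tau)$, and also as one acting on the complement. For any other subtree, one of these two sets lies on one side of its cut. Hence truncation at $\tau$ increases no singular value at any subtree.

## 3. Local structure of the ground state

### 3.1. Factorization over cells

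We first cut the ground state with a local unitary. The combination of decoupling and Uhlmann's theorem used here is familiar from [4].

**Lemma 3.1.** *There is a unitary $U$ on $(-w,w]$ such that $U\Omega$ is within $\delta_w$ of a product vector across the bond $(0,1)$.*

*Proof.* We begin with the decay of the singular values of $\Omega$ across this bond. The operator $H_\omega-\Phi_0$ generates the dynamics of the two decoupled half-chains. Its unitary group normalizes the algebra of all bounded operators on $\mathcal H_L$, and so consists of product unitaries. Thus (2.3) applies to $H_\omega$ with $k=1$.

Fix a unit product vector $\varphi$ with $s=\langle\Omega,\varphi\rangle>0$. The function $e^{-\lambda x^2}$ is the average of $e^{-\mathrm itx}$ over a centered Gaussian $t$ of variance $2\lambda$. Hence

$$
\|e^{-\lambda H_\omega^2}\varphi-s\Omega\|\le e^{-\lambda\gamma^2},\qquad \|e^{-\lambda H_\omega^2}\varphi\|_*\le2e^{\lambda n^4}.
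$$

With $\lambda=(\log r)/(4n^4)$, we find that $\Omega$ is within $Cr^{-c}$ of a vector of rank $r$. By translation invariance, this holds at every bond.

Now write $\mathcal H=\mathcal H_-\otimes(\mathbb C^n)^{\otimes2w}\otimes\mathcal H_+$, where the middle factor belongs to $(-w,w]$. Let $\rho_-$, $\rho_+$ and $\rho_{-+}$ be the reduced density matrices of $\Omega$. Compress $\rho_{-+}$ and $\rho_-\otimes\rho_+$ to the tensor product of the leading $r$-dimensional eigenspaces of $\rho_\pm$. Each changes by at most $Cr^{-c}$ in the trace norm.

The difference of the compressions has $r^4$ entries. Each is bounded by $\delta_w$, since (F3) extends to all bounded operators on $\mathcal H_\pm$ by Kaplansky's density theorem. Choose $r=\lfloor e^{c'w}\rfloor\le n^w$ with $c'>0$ small. Then $\rho_{-+}$ is within $\delta_w$ of a product $\sigma_-\otimes\sigma_+$ of density matrices of rank at most $n^w$.

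Purify $\sigma_-$ on $(-w,0]$ and $\sigma_+$ on $(0,w]$. By Uhlmann's theorem, a unitary on the middle factor maps $\Omega$ to within $\delta_w$ of the product of these purifications. ∎

Let $y-x\ge2w$. Then $U_x$ and $U_y$ have disjoint supports, and $U_xU_y\Omega$ is within $\delta_w$ of a product at each of the two cuts. Projecting onto the two outer factors of these products shows that its state on $(x,y]$ is nearly pure. Thus there is a unit vector $\xi$ on $(x,y]$, depending only on $w$ and $y-x$, such that the projection

$$
q(x,y)=(U_xU_y)^*(I-\xi\xi^*)U_xU_y\qquad\text{satisfies}\qquad\|q(x,y)\Omega\|\le\delta_w. \tag{3.1}
$$

Consider *nodes* $x_0<\dots<x_m$ with spacings at least $2w$, and put $\mathbf U=\prod_iU_{x_i}$. The *algebra of the cells* $i,\dots,j$ consists of the operators $\mathbf U^*M\mathbf U$ with $M$ acting on $(x_{i-1},x_j]$. It has two properties:

- it contains all operators on $(x_{i-1}+w,\,x_j-w]$;
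- its elements act on $(x_{i-1}-w,\,x_j+w]$.

By conjugation with $\mathbf U$, we identify the algebra of all $m$ cells with the matrices on $(x_0,x_m]$. The projections $q_i=q(x_{i-1},x_i)$ then act on different tensor factors. The product $p=\prod_i(I-q_i)$ projects onto one product vector, again denoted by $\xi$.

For $M$ in this algebra we have $pMp=\langle\xi,M\xi\rangle p$. Since $\|\Omega-p\Omega\|\le m\delta_w$, it follows that

$$
|\omega(M)-\langle\xi,M\xi\rangle|\le m\delta_w\|M\|,\qquad \|M\xi\|\le\|M\Omega\|+m\delta_w\|M\|. \tag{3.2}
$$

A Hermitian $M$ differs from $(I-p)M(I-p)$ by at most $2\|M\xi\|$. Therefore

$$
M\le\lambda\quad\Longrightarrow\quad M\le\lambda(I-p)+2\|M\Omega\|+m\delta_w\|M\|. \tag{3.3}
$$

### 3.2. Interval Hamiltonians that nearly annihilate the ground state

We use time averaging as in [10]. For our purpose, the boundary correction must stay bounded as its accuracy increases.

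**Lemma 3.2.** *There is a Hermitian $B$ on $(-w,w]$, with $\|B\|\le C$ uniformly in $w$, such that for all $x<y$*

$$
H^w_{x,y}:=H_{x,y}+B_x-B_y\qquad\text{satisfies}\qquad\|H^w_{x,y}\Omega\|\le\delta_w.
$$

These operators are additive: $H^w_{x,y}+H^w_{y,z}=H^w_{x,z}$.

*Proof.* With $j=\mathrm i[\Phi_{-1},\Phi_0]$, we have $\mathrm i[H_\infty,H_{x,y}]=j_x-j_y$. Since $H_{x,y}\Omega\perp\Omega$, the gap gives $\|H_{x,y}\Omega\|\le4/\gamma$.

Fix a real Schwartz function $\chi$ with integral $1$ and Fourier transform supported in $[-\gamma/2,\gamma/2]$. Let $\chi_w(t)$ be $\chi(t)e^{-t^2/w}$, normalized to have integral $1$. Then $\int|t\chi_w(t)|\,dt\le C$, and the Fourier transform of $\chi_w$ is bounded by $\delta_w$ outside $(-\gamma,\gamma)$. The operator

$$
\widetilde B=\int\chi_w(t)\int_0^t\alpha_s(j)\,ds\,dt
$$

has norm at most $C$, and

$$
(H_{x,y}+\widetilde B_x-\widetilde B_y)\Omega=\int\chi_w(t)e^{\mathrm itH_\omega}\,dt\;H_{x,y}\Omega
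$$

has norm at most $\delta_w$. To obtain $B$, restrict the integral to $|t|\le w/(2v)$ and localize $\alpha_s(j)$ by (F2). This changes $\widetilde B$ by at most $\delta_w$. ∎

### 3.3. The gap on an interval

The next result says that an excitation inside an interval costs energy unless one of the ends is excited as well. The penalty at the ends is bounded independently of $w$. A direct estimate would give a penalty of order $w$, which would not suffice in Section 4.

**Proposition 3.3.** *There are a constant $C_1>0$ and operators $D^w$ on $(-9w,9w]$, with $0\le D^w\le C$ and $\|D^w\Omega\|\le\delta_w$, that have the following property. If $y-x\ge18w$ and $Q$ is an orthogonal projection acting on $(x+9w,y-9w]$, then*

$$
Q\le C_1H^w_{x,y}+D^w_x+D^w_y+2\|Q\Omega\|+\delta_w. \tag{3.4}
$$

*The constants are independent of $w$, $x$ and $y$.*

*Proof.* (a) *A bounded substitute for the Hamiltonian.* By (2.2) and Lemma 3.2, $H^w_{x,y}\ge-C_0$ for some $C_0\ge1$. Define

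$$
f(s)=s-\frac{s^2(s+C_0)}{s^2+2C_0s+4C_0^2}=\frac{C_0s^2+4C_0^2s}{s^2+2C_0s+4C_0^2}.
$$

This function is bounded, $f(0)=0$, and $f\ge c_0>0$ on $[\gamma,\infty)$. Moreover, $F:=f(H^w_{x,y})\le H^w_{x,y}$. Partial fractions give

$$
f(s)=C_0+\int k(t)e^{\mathrm its}\,dt,\qquad|k(t)|\le Ce^{-|t|}.
$$

Let $a$ be a contraction on a subinterval of $(x+3w,y-3w]$, and let $J$ be that subinterval enlarged by $w$. For $|t|\le w/(2v)$, Lemma 3.2 and (F2) show that both $e^{\mathrm itH^w_{x,y}}a\Omega$ and $e^{\mathrm itH_\omega}a\Omega$ are within $\delta_w$ of $a^J(t)\Omega$. Integration against $k$ yields

$$
\|Fa\Omega-f(H_\omega)a\Omega\|\le\delta_w,\qquad\|Fa\Omega-\tilde a\Omega\|\le\delta_w, \tag{3.5}
$$

where $\tilde a$ acts on $J$ and $\|\tilde a\|\le C$.

(b) *Vectors with unexcited ends.* Consider the five cells with nodes

$$
x-2w,\quad x+4w,\quad x+8w,\quad y-8w,\quad y-4w,\quad y+2w.
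$$

Their algebra contains $F$, and $Q$ belongs to cell 3. Put

$$
\Pi=(I-q_1)(I-q_5),\qquad\Pi'=\Pi(I-q_2)(I-q_4).
$$

A unit vector $\varphi$ in the range of $\Pi$ equals $a\xi$ for a contraction $a$ in the algebra of cells $2,3,4$. This $a$ acts on $(x+3w,y-3w]$. By (3.2), (3.5) and (F1),

$$
\langle\varphi,F\varphi\rangle\ge c_0\bigl(\omega(a^*a)-|\omega(a)|^2\bigr)-\delta_w\ge c_0\bigl(1-|\langle\xi,\varphi\rangle|^2\bigr)-\delta_w.
$$

Hence

$$
\Pi F\Pi\ge c_0q_3\Pi-\delta_w\ge c_0q_3-c_0(I-\Pi')-\delta_w. \tag{3.6}
$$

If $\varphi$ is in the range of $\Pi'$, we can take $a$ in cell 3. Then $\tilde a$ acts on $(x+6w,y-6w]$, so it belongs to cells $2,3,4$ and commutes with $\Pi$. By (3.5), $\|(I-\Pi)Fa\Omega\|\le\delta_w$. Together with (3.2), this gives $\|(I-\Pi)F\Pi'\|\le\delta_w$.

(c) *Conclusion.* The Hermitian operator $F-\Pi F\Pi$ has norm at most $C$, and its product with $\Pi'$ is $(I-\Pi)F\Pi'$. Therefore

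$$
F-\Pi F\Pi\ge-C(I-\Pi')-\delta_w.
$$

Adding (3.6) and using $F\le H^w_{x,y}$, we obtain

$$
c_0q_3\le H^w_{x,y}+C(q_1+q_2+q_4+q_5)+\delta_w.
$$

By (3.3) for cell 3, $Q\le q_3+2\|Q\Omega\|+\delta_w$. This proves (3.4) with $C_1=1/c_0$ and

$$
D^w=C\bigl(q(-2w,4w)+q(4w,8w)+q(-8w,-4w)+q(-4w,2w)\bigr).\qquad∎
$$

## 4. Counting the low-energy states

### 4.1. A consequence of uniqueness

Assumption 2 enters only through the following lemma.

**Lemma 4.1.** *Let $D$ be a local Hermitian operator and let $\eta>0$. For all sufficiently large $M$,*

$$
\frac1M\sum_{x=1}^MD_x\le\omega(D)+\eta+\eta(H_{0,M}+2).
$$

*Proof.* Otherwise there are states $\sigma_M$ that violate the inequality along a sequence $M\to\infty$. The left-hand side is bounded, and so $\sigma_M(H_{0,M})$ is bounded. Since $H_{0,M}+2\ge0$, the average of $\sigma_M(D_x)$ exceeds $\omega(D)+\eta$.

Average $\sigma_M$ over the translations by $1,\dots,M$ and pass to a weak-$*$ limit point. This is a translation-invariant state $\sigma$ with $\sigma(\Phi)=0$ and $\sigma(D)\ge\omega(D)+\eta$, contrary to Assumption 2. ∎

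### 4.2. The energy controls the number of excited cells

Apply Section 3.1 with width $\ell$ and nodes $2\ell i$, and write

$$
Q_i=q\bigl(2\ell(i-1),\,2\ell i\bigr).
$$

These projections are local, so they are also defined on a ring of $2\ell m$ sites. Let $H^{\rm ring}$ be the sum of $\Phi_x$ over all bonds of the ring, and let

$$
N=Q_1+\dots+Q_m.
$$

Up to conjugation with $\mathbf U$, the operator $N$ is a sum of projections on $m$ separate factors of dimension $n^{2\ell}$. Each of them has a one-dimensional kernel.

**Theorem 4.2 (Number of excited cells).** *Under Assumptions 1 and 2, there are constants $C_*,\ell_0,m_0$ such that for all $\ell\ge\ell_0$ and $m\ge m_0$,*

$$
N\le C_*H^{\rm ring}+m\delta_\ell.
$$

The proof uses Proposition 3.3 twice, with a fixed width and with width $\ell$. It ends by averaging over blocks in the manner of Knabe [13]. For the AKLT chain, a comparison with independent cells at a large scale was made by Yarotsky [23].

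*Proof.* Let $K\ge4$ be an integer, to be fixed at the end. In this proof, $\delta_\ell$ and the required size of $\ell$ may depend on $K$. All other constants are independent of $K$. Put

$$
X=-10\ell,\qquad Y=2\ell K+10\ell,\qquad S=\sum_{i=1}^KQ_i,\qquad R=\sum_{i=-9}^{0}Q_i+\sum_{i=K+1}^{K+10}Q_i.
$$

(a) *A bound with an additive constant.* Fix $w$ so large that $\omega(D^w)$ and the term $\delta_w$ in (3.4) are at most $1/K$. Take $\ell\ge9w$ so large that $2\|Q_i\Omega\|\le1/K$.

For $1\le s\le2\ell$, set $x=2\ell(i-3)+s$ and $y=x+8\ell$. Then $Q_i$ acts on $(x+9w,y-9w]$, and Proposition 3.3 gives

$$
Q_i\le C_1H^w_{x,y}+D^w_x+D^w_y+2/K.
$$

We sum over $i=1,\dots,K$ and average over $s$.

For fixed $s$, the Hamiltonians in each residue class of $i$ modulo $4$ add up to a single $H^w_{x',y'}$ with $X\le x'<y'\le Y$. By (2.2) and Lemma 3.2, each of these four operators is at most $H_{X,Y}+C$.

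There remain $2K$ averages of $D^w$, each over $2\ell$ consecutive positions. For large $\ell$, Lemma 4.1 with $\eta=1/K$ and (2.2) bound each of them by $(H_{X,Y}+8)/K$. Since $\|H^\ell_{X,Y}-H_{X,Y}\|\le C$, we obtain

$$
S\le C_2H^\ell_{X,Y}+C_3,\qquad C_2=4C_1+2. \tag{4.1}
$$

(b) *Removal of the additive constant.* The operator $M=S-C_2H^\ell_{X,Y}$ belongs to the algebra of the cells $-9,\dots,K+10$. It satisfies

$$
M\le C_3,\qquad\|M\Omega\|\le\delta_\ell,\qquad\|M\|\le CK\ell.
$$

Let $Q=I-\prod_{i=1}^K(I-Q_i)$. For these cells we have $I-p\le Q+R$, and (3.3) yields

$$
S\le C_2H^\ell_{X,Y}+C_3(Q+R)+\delta_\ell. \tag{4.2}
$$

The projection $Q$ acts on $(X+9\ell,Y-9\ell]$, and $\|Q\Omega\|\le\delta_\ell$. Proposition 3.3 with width $\ell$ gives

$$
Q\le C_1H^\ell_{X,Y}+D^\ell_X+D^\ell_Y+\delta_\ell.
$$

The operator $D^\ell_X$ belongs to the cells $-9,\dots,0$, and $D^\ell_Y$ belongs to the cells $K+1,\dots,K+10$. By (3.3), their sum is at most $CR+\delta_\ell$. Inserting these bounds into (4.2), we find

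$$
S\le C_4H^\ell_{X,Y}+C_5R+\delta_\ell, \tag{4.3}
$$

where $C_4$ and $C_5$ are independent of $K$ and $\ell$.

(c) *Summation over the ring.* All operators in (4.3) act on an interval of length $2\ell(K+21)$. The inequality therefore holds on the ring if $m\ge K+21$. Sum its $m$ translates by multiples of $2\ell$. The boundary corrections cancel, and each bond occurs $K+10$ times. Thus

$$
KN\le C_4(K+10)H^{\rm ring}+20C_5N+m\delta_\ell.
$$

Fixing $K\ge40C_5$ completes the proof. ∎

### 4.3. The number of eigenvalues

**Theorem 4.3 (Density of states).** *Under Assumptions 1 and 2, the Hamiltonian (2.4) satisfies*

$$
\operatorname{rank}P_E\le d^{\,C(E+1)}\qquad\text{for all }d\ge2,\ E\ge0.
$$

*Proof.* Take $m=d+m_0$ and $\ell=\lceil C\log d\rceil\ge\ell_0$, with $C$ so large that $m\delta_\ell\le1$. On the range of $P_E$, the quadratic form of $H_{1,d}$ is at most $E+2\mu$.

Embed the chain into the ring of $2\ell m$ sites. Take the tensor product of this range with a lowest eigenvector of the remaining open chain. By (2.2), the form of $H^{\rm ring}$ on the resulting subspace is at most $E+2\mu+2$. By Theorem 4.2, the form of $N$ on it is at most an integer $k\le C(E+1)$. The min-max principle gives

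$$
\operatorname{rank}P_E\le\sum_{j\le k}\binom mj(n^{2\ell}-1)^j\le(mn^{2\ell})^k.\qquad∎
$$

Noninteracting spins show that the exponent must grow linearly with $E$.

Assumption 2 cannot be dropped, even if the finite chains are uniformly gapped. To see this, let $n=3$, let $\pi=e_0e_0^*$, and take

$$
\Phi=\pi\otimes(I-\pi)+(I-\pi)\otimes\pi,\qquad V=I-\pi\ \text{ on site }1.
$$

The product state built from $e_0$ satisfies Assumption 1. For every $d$, the unique ground state is $e_0^{\otimes d}$ and the gap is $1$. Yet every vector in $(e_0^\perp)^{\otimes d}$ has energy $1$. This space has dimension $2^d$, and it contains tensors with $2^{\lfloor d/2\rfloor}$ equal singular values at the middle bond.

**Remark.** Theorem 4.2 also gives

$$
\operatorname{tr}e^{-\beta H^{\rm ring}}\le e^{\beta m\delta_\ell}\bigl(1+n^{2\ell}e^{-\beta/C_*}\bigr)^m.
$$

Choose $\ell=\lfloor\beta/(4C_*\log n)\rfloor$ and let $m\to\infty$. It follows that, for large $\beta$, the free energy density differs from the ground state energy density by at most $Ce^{-c\beta}$. This is the activated low-temperature behaviour expected of a gapped chain.

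## 5. Rank bounds for all times

Truncating the energy of a subsystem directly would require a cutoff that grows with $1/\varepsilon$. Theorem 4.3 would then not give a polynomial bound. We keep the cutoff fixed and gain accuracy with a spectral filter, an idea from the theory of approximate ground state projections; cf. [2].

**Lemma 5.1.** *Let $Z$ be a unit vector in the range of $P_E$, let $\tau<\bar\tau$, and let $0<\eta<1$. There is a tensor $Z'$ with*

$$
\|Z-Z'\|\le2\eta,\qquad\|\mathbf{Mat}_\tau(Z')\|_*\le d^{\,C(E+1)}/\eta.
$$

*Proof.* Write $H=H_L+H_R+W$ for the cut at $\tau$. The coupling $W$ has at most $2\mu$ terms, and we put $g=2\mu n^2$. Shift $H_L$ and $H_R$ to have lowest eigenvalue $0$. Then $E_0\le g$.

Let $E'=E+4g$ and $P=P_{E'}$. On the range of $P$, the form of $H_L$ is at most $E'+2g$. The spectral projection $\Pi$ of $H_L$ for $[0,2E'+4g]$ therefore satisfies $P\Pi P\ge P/2$. With the inverse taken on the range of $P$, define

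$$
\varphi=\Pi(P\Pi P)^{-1}Z.
$$

Then $P\varphi=Z$ and $\|\varphi\|^2\le2$.

After the intervals of $L(\tau)$ are concatenated, $H_L$ is an open chain Hamiltonian with at most $2\mu$ additional terms. Theorem 4.3 bounds the rank of $\Pi$ on these sites. Hence the rank and the nuclear norm of $\mathbf{Mat}_\tau(\varphi)$ are at most $d^{C(E+1)}$.

Let $F$ be the indicator function of $[-2g,E+2g]$, convolved with the centered Gaussian of variance $s^2=2g^2/\log(1/\eta)$. Then $|F-1|\le\eta$ on $[0,E]$ and $|F|\le\eta$ on $[E',\infty)$. Since $\varphi-Z$ contains only energies above $E_0+E'$, the tensor $Z'=F(H-E_0)\varphi$ is within $2\eta$ of $Z$.

Finally, $F(x)=\int k(t)e^{-\mathrm itx}\,dt$ with $|k(t)|\le\frac{E'}{2\pi}e^{-s^2t^2/2}$. It follows that

$$
\int|k(t)|e^{g|t|}\,dt\le\frac{E'}s\,\eta^{-1/4}\le\frac{E'}\eta.
$$

The nuclear norm bound now follows from (2.3). ∎

**Theorem 5.2 (Time-uniform ranks).** *Let Assumptions 1 and 2 hold, and let $H$ and $\bar\tau$ be as in Section 2.3. Let $A(t)$ solve (1.1) with $\|A^0\|=1$.*

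*(i) If $A^0=P_EA^0$ and $0<\varepsilon<1$, then for every $t\in\mathbb R$ the solution is within $\varepsilon$ of a TTN of rank at most $d^{C(E+1)}\varepsilon^{-4}$.*

*(ii) If only $\langle A^0,HA^0\rangle\le E_0+E$, then the entanglement entropy of $A(t)$ at every subtree is at most $C(E+1)\log d$ for every $t\in\mathbb R$.*

*Proof.* Both hypotheses are preserved by the flow.

(i) By Lemma 5.1 with $\eta=r^{-1/4}$, the best rank-$r$ error at each subtree is at most $d^{C(E+1)}r^{-1/4}$. Truncate to rank $r$ successively at the fewer than $2d$ subtrees. By Section 2.3, earlier truncations do not increase the errors of later ones. Summing the errors proves the claim.

(ii) In the notation of the previous proof, the expectation of $H_L$ is at most $E+2g$. By the Gibbs variational principle, the entropy is at most $\beta(E+2g)+\log\operatorname{tr}e^{-\beta H_L}$; cf. [11, 16]. If $\beta$ is a sufficiently large multiple of $\log d$, Theorem 4.3 bounds the trace by $d^C$. ∎

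## 6. Rank-adaptive integrator and long-time error bound

### 6.1. The algorithm

We use Lie–Trotter splitting with truncation on the tree, as in [21]. The truncation is based on the singular values of $\mathbf{Mat}_\tau$. These are obtained from a small matrix after orthonormalizing the TTN towards the edge above $\tau$.

> **Algorithm 1** (one time step)
>
> *Data:* TTN $Y^k$, step size $h$, tolerance $0<\vartheta<1$.
>
> 1. For each term $\Psi$ of (2.4) in turn, apply $e^{-\mathrm ih\Psi}$.
> 2. For each $\tau<\bar\tau$ in turn, discard all singular values of $\mathbf{Mat}_\tau$ that are at most $\vartheta$.
>
> *Result:* TTN $Y^{k+1}$.

The norm does not increase. If $\|Y^0\|\le1$, all ranks after a step are therefore at most $\vartheta^{-2}$.

### 6.2. Error bound

**Theorem 6.1 (Long-time error bound).** *Let Assumptions 1 and 2 hold, and let $H$ and $\bar\tau$ be as in Section 2.3. Let $\|Y^0\|\le1$, and let $A(t)$ solve (1.1) with $A^0=Y^0$. For all $E\ge0$ and $t_k=kh$,*

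$$
\|P_E(Y^k-A(t_k))\|\le e_k:=t_k\Bigl(Cdh+d^{\,C(E+1)}\,\frac{\sqrt\vartheta}{h}\Bigr), \tag{6.1}
$$

$$
\|Y^k-A(t_k)\|^2\le2e_k+4\|(I-P_E)Y^0\|. \tag{6.2}
$$

The bound (6.1) grows linearly with time and puts no condition on the energy of $Y^0$. The low-energy part of the solution is computed accurately even when truncation destroys the high-energy part.

*Proof.* We test the truncation errors against an approximable vector, as in the trimming argument of [14]. Let $Z(t)$ be any solution of norm $1$ in the range of $P_E$. By unitarity,

$$
\langle Z(t_k),Y^k-A(t_k)\rangle=\sum_{j=1}^k\bigl\langle Z(t_j),\,Y^j-e^{-\mathrm ihH}Y^{j-1}\bigr\rangle. \tag{6.3}
$$

At most $Cd$ pairs of terms in $H$ fail to commute. The splitting thus contributes at most $Cdh^2$ to each summand.

Each of the fewer than $2d$ truncations in a step removes a tensor $D$ with $\|D\|\le1$, and $\mathbf{Mat}_\tau(D)$ has spectral norm at most $\vartheta$. The spectral norm is dual to the nuclear norm. Lemma 5.1 with $\eta=\sqrt\vartheta$ therefore gives

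$$
|\langle Z(t_j),D\rangle|\le2\eta+d^{\,C(E+1)}\vartheta/\eta\le d^{\,C(E+1)}\sqrt\vartheta.
$$

Summing and taking the supremum over $Z$ proves (6.1).

Since $\|Y^k\|\le\|A(t_k)\|$, we have

$$
\|Y^k-A(t_k)\|^2\le2\operatorname{Re}\langle A(t_k),A(t_k)-Y^k\rangle. \tag{6.4}
$$

Splitting the first argument with $P_E$ yields (6.2). ∎

### 6.3. Computational complexity

We count arithmetic operations, with matrix factorizations at their usual cubic cost. A two-site exponential multiplies the ranks along the path between its two leaves by at most $n^2$. Every edge lies on at most $2\mu$ such paths. Hence a step starting from rank $r$ costs $O(d^2r^4)$ operations, even if the TTN is reorthonormalized before every truncation.

To obtain $e_k\le\varepsilon$ for $t_k\le T$, where $T\ge1$, choose

$$
h=\frac{\varepsilon}{2CdT},\qquad\vartheta=\Bigl(\frac{\varepsilon h}{2Td^{\,C(E+1)}}\Bigr)^2.
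$$

The first step has a cost polynomial in $d$ and the rank of $Y^0$. All further steps together require at most

$$
\bigl(d^{\,E+1}\,T/\varepsilon\bigr)^C \tag{6.5}
$$

operations. If $\|(I-P_E)Y^0\|\le\varepsilon^2/8$, then (6.2) shows that the full solution is computed to accuracy $\varepsilon$ at a cost of the same form.

## 7. Correlation and spectral functions

Let $a$ and $b$ be contractions on site $0$ of the infinite chain. The dynamical correlation function, and the spectral function at frequency $\nu$ with resolution $\Delta$, are

$$
G(x,t)=\langle b_x\Omega,e^{-\mathrm itH_\omega}a\Omega\rangle,\qquad S_\Delta(x,\nu)=\bigl\langle b_x\Omega,e^{-(H_\omega-\nu)^2/\Delta^2}a\Omega\bigr\rangle.
$$

Resolution $\Delta$ requires times of order $1/\Delta$, so the general bounds quoted in the introduction are exponential in $1/\Delta$.

**Theorem 7.1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon,\Delta\le1/2$. There are randomized algorithms that compute, with probability at least $2/3$ and error at most $\varepsilon$,*

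*(i) the value $S_\Delta(x,\nu)$ for $0\le\nu\le E$, in $\bigl((2+|x|)/(\Delta\varepsilon)\bigr)^{C(E+1)}$ operations;*

*(ii) the value $G(x,t)$, in $\bigl((2+|x|+|t|)/\varepsilon\bigr)^{C\log(1/\varepsilon)}$ operations.*

The cost in (i) is polynomial for every fixed frequency range. The cost in (ii) is polynomial in $t$ for every fixed accuracy, but the bound is not jointly polynomial in $t$ and $1/\varepsilon$.

Randomness enters only through the following known result [2, 14]. Consider nearest-neighbour Hamiltonians on a line with fixed local dimension, bounded terms, a unique ground state and a fixed lower bound on the gap. A matrix product state within any prescribed inverse polynomial distance of the ground state can be computed in randomized polynomial time.

*Proof.* It suffices to achieve errors $O(\varepsilon)$.

(a) *Reduction to a ring.* The value $S_\Delta(x,\nu)$ is the average of $e^{\mathrm i\nu t}G(x,t)$ over a centered Gaussian $t$ of variance $2/\Delta^2$. Up to $O(\varepsilon)$, only times $|t|\le T=C\Delta^{-1}\log(1/\varepsilon)$ matter. For (ii), take $T=1+|t|$. Choose

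$$
m=\lceil C(|x|+T+1/\varepsilon)\rceil,\qquad\ell=\lceil C\log m\rceil,\qquad d=2\ell m,
$$

with $C$ large, and let $H=H^{\rm ring}$.

Let $\Xi$ be a unit vector spanning the kernel of $N$. By (3.2), its expectations of contractions on half of the ring agree with those of $\omega$ up to $m\delta_\ell$. In particular, $E_0\le\langle\Xi,H\Xi\rangle\le d^2\delta_\ell$.

By Theorem 4.2, the second eigenvalue of $H$ is at least $(1-m\delta_\ell)/C_*$. Thus $H$ has a unique ground state $\Omega_d$ and a gap of at least $1/(2C_*)$. The same theorem gives $\langle\Omega_d,N\Omega_d\rangle\le d^2\delta_\ell\le\varepsilon^2$. Up to a phase, $\Omega_d$ is therefore within $O(\varepsilon)$ of $\Xi$. Together with (F2), this shows that

$$
G(x,t)=\langle b_x\Omega_d,e^{-\mathrm it(H-E_0)}a\Omega_d\rangle+O(\varepsilon),\qquad|t|\le T.
$$

Fold the ring into a line by pairing the sites $j$ and $d+1-j$. The cited algorithm yields a normalized $\widetilde\Omega$ of polynomial rank within $d^{-10}$ of $\Omega_d$. Its Rayleigh quotient gives $E_0$ with sufficient accuracy. The tensor $\widetilde\Omega$ is a TTN on the matrix product state tree with leaf order $1,d,2,d-1,\dots$, which is admissible with $\mu=2$.

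We apply Algorithm 1 to $Y^0=a\widetilde\Omega$. Negative times are treated in the same way, with step $-h$.

(b) *Proof of (ii).* The $k$-fold commutator of $H$ with $b_x$ has norm at most $C^kk!$, since each commutator with a bond enlarges the support by at most one site. Summing the exponential series gives $\|e^{c(H-E_0)}b_x\Omega_d\|\le2$. Hence $\|(I-P_E)b_x\Omega_d\|\le\varepsilon$ for $E=C\log(1/\varepsilon)$.

By (6.1), the inner product $\langle b_x\widetilde\Omega,Y^k\rangle$, multiplied by the phase $e^{\mathrm it_kE_0}$, approximates $G(x,t_k)$ to $O(\varepsilon)$. The cost is given by (6.5).

(c) *Proof of (i).* Put $\lambda=\min\{\Delta^{-2},\log(1/\varepsilon)\}$ and

$$
Z=e^{-\lambda(H-E_0-\nu)^2}b_x\widetilde\Omega.
$$

Up to $O(\varepsilon)$, this is an average of phase multiples of the solutions $e^{-\mathrm itH}b_x\widetilde\Omega$ with $|t|\le C\log(1/\varepsilon)$. By (2.3), these solutions have nuclear norms at most $(d/\varepsilon)^C$ at every subtree.

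Use such a solution as its own test vector in (6.3). Each truncation then contributes at most $(d/\varepsilon)^C\vartheta$. By (6.4), Algorithm 1 computes these solutions, and hence $Z$, to accuracy $O(\varepsilon)$ at polynomial cost. Here and below, time averages are evaluated by rounding $t$ to the time grid, with error $O((d+E)h)$.

If $\lambda=\Delta^{-2}$, the desired value is $\langle Z,a\widetilde\Omega\rangle+O(\varepsilon)$. Otherwise $\|(I-P_{E+1})Z\|\le\varepsilon$. Up to $O(\varepsilon)$, the desired value is then the average of

$$
e^{\mathrm it(E_0+\nu)}\,\langle Z,e^{-\mathrm itH}a\widetilde\Omega\rangle
$$

over a centered Gaussian $t$ of variance $2(\Delta^{-2}-\lambda)$. By (6.1) with $E+1$ in place of $E$, replacing the exact solution by the numerical one changes this average by $O(\varepsilon)$. The cost bound again follows from (6.5). ∎

## References

1. I. Affleck, T. Kennedy, E. H. Lieb, and H. Tasaki. Valence bond ground states in isotropic quantum antiferromagnets. *Comm. Math. Phys.*, 115:477–528, 1988.
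2. I. Arad, Z. Landau, U. Vazirani, and T. Vidick. Rigorous RG algorithms and area laws for low energy eigenstates in 1D. *Comm. Math. Phys.*, 356:65–105, 2017.
3. H. Araki and T. Matsui. Ground states of the XY-model. *Comm. Math. Phys.*, 101:213–245, 1985.
4. F. G. S. L. Brandão and M. Horodecki. Exponential decay of correlations implies area law. *Comm. Math. Phys.*, 333:761–798, 2015.
5. O. Bratteli and D. W. Robinson. *Operator Algebras and Quantum Statistical Mechanics 2*. Springer, second edition, 1997.
6. G. Ceruti, C. Lubich, and D. Sulz. Rank-adaptive time integration of tree tensor networks. *SIAM J. Numer. Anal.*, 61:194–222, 2023. arXiv:2201.10291.
7. M. Fannes, B. Nachtergaele, and R. F. Werner. Finitely correlated states on quantum spin chains. *Comm. Math. Phys.*, 144:443–490, 1992.
8. S. J. Garratt and D. A. Abanin. Quantum matter is weakly entangled at low energies. arXiv:2604.14143, 2026.
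9. J. Haegeman, S. Michalakis, B. Nachtergaele, T. J. Osborne, N. Schuch, and F. Verstraete. Elementary excitations in gapped quantum spin systems. *Phys. Rev. Lett.*, 111:080401, 2013.
10. M. B. Hastings. An area law for one-dimensional quantum systems. *J. Stat. Mech.*, P08024, 2007.
11. M. B. Hastings. Entropy and entanglement in quantum ground states. *Phys. Rev. B*, 76:035114, 2007.
12. D. Kim, Y. Kimura, H. Mackay, Y. Mitsuhashi, H. Nishikawa, C. Rubiliani, C. Shang, A. Ukai, and T. Kuwahara. Spectral small-incremental-entangling: breaking quasi-polynomial complexity barriers in long-range interacting systems. arXiv:2509.12014, 2025.
13. S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.*, 52:627–638, 1988.
14. Z. Landau, U. Vazirani, and T. Vidick. A polynomial time algorithm for the ground state of one-dimensional gapped local Hamiltonians. *Nature Physics*, 11:566–569, 2015.
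15. H. Mackay, D. Kim, T. V. Vu, and T. Kuwahara. Optimal low-rank compression of quantum dynamics. arXiv:2609.27497, 2026.
16. L. Masanes. Area law for the entropy of low-energy states. *Phys. Rev. A*, 80:052104, 2009.
17. T. Matsui. Boundedness of entanglement entropy and split property of quantum spin chains. *Rev. Math. Phys.*, 25:1350017, 2013.
18. B. Nachtergaele and R. Sims. Locality estimates for quantum spin systems. In *New Trends in Mathematical Physics*, pages 591–614. Springer, 2009.
19. T. J. Osborne. Efficient approximation of the dynamics of one-dimensional quantum spin systems. *Phys. Rev. Lett.*, 97:157202, 2006.
20. N. Schuch, M. M. Wolf, K. G. H. Vollbrecht, and J. I. Cirac. On entropy growth and the hardness of simulating time evolution. *New J. Phys.*, 10:033032, 2008.
21. Y.-Y. Shi, L.-M. Duan, and G. Vidal. Classical simulation of quantum many-body systems with a tree tensor network. *Phys. Rev. A*, 74:022320, 2006.
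22. D. A. Yarotsky. Uniqueness of the ground state in weak perturbations of non-interacting gapped quantum lattice systems. *J. Stat. Phys.*, 118:119–144, 2005.
23. D. A. Yarotsky. Ground states in relatively bounded quantum perturbations of classical lattice systems. *Comm. Math. Phys.*, 261:799–819, 2006.
24. *Complexity of real-time quantum impurity dynamics*. arXiv:2612.39674, 2026.
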